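\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\hcost}{\widehat{\mathsf{cost}}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\tO}{\widetilde{O}}

\title{Differentially-Private Metric Clustering with\\ Optimal Sample Size and Near-Optimal Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially-private $k$-median and $k$-means for $N$ records in an $n$-point metric space of unit diameter, with additive error $\eta$ in the average cost. Blocki, Grigorescu and Mukherjee (2021) run a private algorithm on a sample of $O(k\ln n/\eta^2)$ records. That algorithm, like its successors, still inspects all $n$ points of the space. We give an $\eps$-private constant-factor approximation that runs in time
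\[
\tO\Big(\frac{k^2}{\eta}\Big(1+\frac{n}{\eps N}\Big)\Big),
\]
and prove that this is optimal up to logarithmic factors, even under approximate privacy. The number of records it reads is optimal up to a constant factor under pure privacy. This number is $O(k/\eta)$, independent of $n$, once $\eps\eta N/k\ge n^{\Omega(1)}$. We also improve the approximation ratios of Blocki et al., with the same dependence on $n/(\eps N)$ in the number of distance queries, up to logarithmic factors.
\end{abstract}

\section{Introduction}

Datasets that describe people are often both sensitive and too large to process in full. Differential privacy~\cite{DMNS} addresses the first difficulty by limiting the influence of any one record on what is published. Sublinear-time algorithms address the second by examining a small part of the input. We ask how fast an algorithm can be when it must also be private.

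\begin{definition}
Two datasets of the same size are \emph{neighbors} if they differ in one record. An algorithm $\cM$ is $(\eps,\delta)$-\emph{differentially private} (DP) if $\Pr[\cM(D)\in E]\le e^{\eps}\Pr[\cM(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. We write $\eps$-DP when $\delta=0$.
\end{definition}

Blocki, Grigorescu and Mukherjee~\cite{BGM} initiated the study of this question for $k$-median and $k$-means. They showed that a private clustering algorithm can be run on a small random sample of the records. In a general metric space, two costs remain that non-private algorithms avoid~\cite{CS}. First, the sample grows with the size $n$ of the space, and a remark in~\cite{BGM} explains why the non-private argument does not remove this dependence. Second, the algorithm run on the sample searches the whole space for its centers, so it takes time $\Omega(n)$ however small the sample is. Both costs arise because a private algorithm cannot simply publish sampled records as centers. We determine how much of each is necessary.

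\subsection{Contributions}

Let $(V,d)$ be a public metric space with $V=[n]$, accessed through \emph{distance queries}. We assume that its diameter is at most $1$; for diameter $M$, replace $\eta$ by $\eta/M^z$ in the resource bounds and hypotheses below. The private input is $D\in V^N$, where $N$ is public and records may repeat. For $z=1$ ($k$-median) or $z=2$ ($k$-means), and $1\le k\le n$, let
\[
\cost(C)=\frac1N\sum_{x\in D}d(x,C)^z,\qquad \OPT=\min_{C\subseteq V,\ |C|=k}\cost(C).
\]
We seek at most $k$ centers with $\cost(C)\le\alpha\OPT+\eta$, with probability at least $1-\theta$. Throughout, $0<\eps\le1$ and $0<\eta,\theta\le\frac12$. Our bounds use the quantities
\[
\kappa=\lceil k+\ln(1/\theta)\rceil,\quad L=\ln\frac{en}{k},\quad
\Gamma=\frac{\eps\eta N}{\kappa L},\quad
\sigma=1+\frac{L}{\ln\Gamma},\quad \rho=1+\frac{n}{\eps N}.
\]
For constant $\theta$ and $k<n/4$, pure privacy requires $\Gamma=\Omega(1)$ regardless of running time~\cite{GLMRT}. Thus $\Gamma$ is the factor by which $N$ exceeds the smallest feasible size. We only use $\sigma$ when $\Gamma\ge e$. In that case $n\le\rho\Gamma\kappa L/\eta$ and $\ln L\le L/2$ give $\sigma=O(\ln(\rho\kappa/\eta))$. Moreover, $\sigma=O(1)$ when $\Gamma\ge n^{\Omega(1)}$. The notation $\tO$ hides powers of $\ln(\rho\kappa/\eta)$.

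\medskip\noindent{\bfseries Private clustering without scanning the space.}
We prove two upper bounds, both with pure privacy.
\begin{enumerate}
\item (Theorem~\ref{thm:main}.) Whenever $\Gamma$ exceeds an absolute constant, ratio $\alpha=O(1)$ is achievable with $O(\sigma\kappa/\eta)$ records, $O(\rho\sigma\kappa^2/\eta)$ distance queries, and time $\tO(\rho\kappa^2/\eta)$.
\item (Theorem~\ref{thm:ratio}.) For somewhat larger $N$, we obtain small ratios with $\tO(\rho\cdot\mathrm{poly}(\kappa/\eta))$ distance queries. For any constant $\beta>0$, they are $4+\beta$ for $k$-median and $16+8\sqrt3+\beta$ for $k$-means in polynomial time, and $2^z+\beta$ in time exponential in $k$.
\end{enumerate}

\noindent{\bfseries Lower bounds.}
Theorem~\ref{thm:lower} shows that, for every ratio $\alpha$, a private algorithm needs $\Omega(\rho k^2/\eta)$ distance queries, and an $\eps$-DP algorithm needs $\Omega(\sigma k/\eta)$ records. It also shows that ratios bounded below $2^z$ require $\Omega(n)$ distance queries.

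\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
& Ratio (median, means) & Records read & Distance queries\\ \hline
Blocki et al.~\cite{BGM} & $6,\ 30$ & $O(k\ln n/\eta^2)$ & $\Omega(n)$\\
Ghazi et al.~\cite{GKKMS}, run on a sample & $O(1)$ & $O(k\ln(n/\eta)/\eta)$ & $\Omega(n)$\\
Theorem~\ref{thm:main} & $O(1)$ & $O(\sigma k/\eta)$ & $O(\rho\sigma k^2/\eta)$\\
Theorem~\ref{thm:ratio}(a) & $2+\beta,\ 4+\beta$ & $\tO(k/\eta)$ & $\tO(\rho k^2/\eta^2)$\\
Theorem~\ref{thm:ratio}(b) & $4+\beta,\ 29.9$ & $\tO(k^2/\eta)$ & $\tO(\rho k^3/\eta^2)$\\
Theorem~\ref{thm:lower} (lower bound) & any & $\Omega(\sigma k/\eta)$ & $\Omega(\rho k^2/\eta)$\\ \hline
\end{tabular}
\caption{Pure DP with constant $\theta$. The first row also incurs the additive error of its black box.}
\end{table}

For example, if $N=\Omega(n)$ and $\eps,\theta$ are constant, our running time is $\tO(k^2/\eta)$, with no dependence on $n$. If $N=n^{\gamma}$ for a fixed $0<\gamma<1$ and the other parameters are constant, then $O(1)$ records suffice and the optimal number of distance queries is $\Theta(n^{1-\gamma})$. Without privacy, the same problem takes constant time.

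The ratio in Theorem~\ref{thm:main} is a large constant that we have not optimized, and a factor $\sigma$ separates our two bounds on distance queries. We do not treat the continuous Euclidean setting, which~\cite{BGM} also considers.

\subsection{Related Work}

Indyk~\cite{Indyk} gave clustering algorithms that read a vanishing fraction of the distance matrix. Mettu and Plaxton~\cite{MP04} showed that $\Theta(nk)$ is the complexity of a purely multiplicative approximation over a wide range of parameters. Mishra, Oblinger and Pitt~\cite{MOP} allowed an additive error and analyzed uniform sampling, and Czumaj and Sohler~\cite{CS} made the sample size independent of $n$.

Gupta et al.~\cite{GLMRT} gave a private local search for metric $k$-median based on the exponential mechanism~\cite{MT}, with ratio $6$ (improvable to $5+\beta$). Balcan et al.~\cite{Balcan} adapted it to $k$-means. These are the black boxes used in~\cite{BGM}. Fan, Li and Li~\cite{FLL} improved the initialization of the local search. Jones, Nguyen and Nguyen~\cite{JNN} reduced the additive error by combining private maximum coverage with a noisy histogram. Ghazi et al.~\cite{GKKMS} obtained a constant ratio with $\eta=O(k\ln(nN)/(\eps N))$ under pure privacy. All of these algorithms consider every point of $V$ as a center. Small private candidate sets have been built in Euclidean space using its geometry~\cite{Balcan,KS}. On the negative side, Blocki et al.~\cite{BFGM} separated private from non-private query complexity for a problem built from one-way marginals.

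Our algorithm follows the coverage-then-histogram plan of~\cite{JNN,GKKMS}, and samples records in proportion to their cost as in $k$-means++~\cite{AV}. Lemma~\ref{lem:amp} is a fixed-size version of the observation of~\cite{GKKMS} that subsampling turns one-sided privacy into two-sided privacy; see~\cite{BBG} for amplification in general. Hiding true items among random ones goes back to randomized response~\cite{Warner} and underlies the privacy blanket of~\cite{BBGN}. What we add is the use of such decoys to avoid scanning the space, a coverage analysis whose sampling error does not depend on $n$, and the matching lower bounds.

\section{Private Clustering in Near-Optimal Time}

We describe an algorithm $\cA'$, prove that it is private (Theorem~\ref{thm:privacy}), and then prove that it is accurate. Together these give the following result.

\begin{theorem}\label{thm:main}
There are absolute constants $\alpha,c_0$ such that, for $z\in\{1,2\}$ and $\Gamma\ge c_0$, algorithm $\cA'$ is $\eps$-DP and returns at most $k$ centers $C$ with
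\[
\Pr[\cost(C)\le\alpha\OPT+\eta]\ge1-\theta.
\]
In the worst case it reads $O(\sigma\kappa/\eta)$ records, makes $O(\rho\sigma\kappa^2/\eta)$ distance queries, and takes time $\tO(\rho\kappa^2/\eta)$.
\end{theorem}

\begin{remark}
Privacy concerns the output only. We charge unit time for reading a record, querying a distance, an arithmetic operation, or drawing a uniform or geometric random variable. The metric is not preprocessed.
\end{remark}

We use one non-private algorithm as a black box.

\begin{fact}[Mettu and Plaxton~\cite{MP03}; see also~{\cite[Theorem 3.2]{DHS}}]\label{fact:mp}
There are a constant $w\ge1$ and a deterministic algorithm $\cA$ with the following property. Given $m\ge k$ points with nonnegative weights and with nonzero distances in $[\tau,1]$, it chooses $k$ of them as centers in time $m^2\,\mathrm{polylog}(m/\tau)$. Their weighted $k$-median (or $k$-means) cost is at most $w$ times that of the best such choice.
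\end{fact}

Besides Hoeffding's inequality, we need the following Chernoff bounds. If $X$ is a sum of independent $[0,1]$-valued variables, $0<\beta\le1$ and $y>0$, then Markov's inequality for $e^{\pm\beta X}$ gives
\begin{equation}\label{eq:chernoff}
\Pr[X>(1+\beta)\E X+y/\beta]\le e^{-y},\qquad
\Pr[X<(1-\beta/2)\E X-y/\beta]\le e^{-y}.
\end{equation}

\subsection{The Algorithm $\cA'$}

An \emph{$h$-probe} is a randomized procedure that reads $h$ independent uniformly random records and returns a point of $V$ or the blank symbol $\bot$. A \emph{sample of size $t$} from a probe has $t$ independent entries. Each entry is $\bot$ with probability $\frac12$, and is otherwise the result of the probe. A \emph{uniform sample} uses the $1$-probe that returns the record it reads. Sums and counts over entries ignore blanks.

Set $R=e\Gamma/c_0\ge e$. There are three subroutines, each with an error parameter $\tau\in(0,1)$ and a confidence parameter $\lambda\ge k$. Every call draws a fresh sample.

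\medskip\noindent\textsc{Candidates}$(\tau,\lambda,\eps')$.
Draw a uniform sample of size $q=\lceil8\lambda/\tau\rceil$. Independently make each point of $V$ a \emph{decoy} with probability $\xi=\min\{1,q/(\eps'N)\}$. Let $F$ be the union of $[k]$, the sampled points and the decoys. Return the set $F$ if $|F|\le k+2q+2n\xi$, and return $[k]$ otherwise.

\medskip\noindent\textsc{Expand}$(B,F,\tau,\lambda)$.
Use the $\lceil1/\tau\rceil$-probe that marks each record $x$ it reads with probability $d(x,B)^z$ and returns the first marked record, or $\bot$ if there is none. Draw a sample of size $t=\lceil1024\lambda(1+L/\ln R)\rceil$. Say that $v$ \emph{covers} $x$ if $d(x,v)\le d(x,B)/8$. For $32k$ steps, choose $v\in F$ with probability proportional to $R^{g(v)}$, where $g(v)$ counts the entries covered by $v$ and by no earlier choice. Return the union of $B$ and the chosen points.

\medskip\noindent\textsc{Reduce}$(B,\tau,\lambda)$.
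Draw a uniform sample of size $t=\lceil8(|B|+\lambda)/\tau\rceil$. Let $b(x)$ be the point of $B$ nearest to $x$; ties are always broken by a fixed rule. Give $b\in B$ the weight $\omega_b=|\{\text{entries }x:b(x)=b\}|+Z_b$, where the $Z_b$ are independent and $\Pr[Z_b=j]=2^{-j-1}$ for $j\ge0$. Return the output of $\cA$ on this weighted set, under the metric $d_\tau(u,v)=\max\{d(u,v),\tau\}$ for $u\ne v$.

\medskip
Let $\alpha_0=66w$ and $\alpha=700\alpha_0$. Fix an integer constant $r\ge3$ with $(63/64)^r\le1/(4\alpha_0)$.

\begin{algorithm}[h]
\caption{Private clustering with decoys, $\cA'$}
\begin{algorithmic}
\STATE $J\gets\lceil\log_2(1/\eta)\rceil$, \ $C_0\gets[k]$
\FOR{$j=1,\dots,J$}
\STATE $a_j\gets J-j+1$, \ $\tau_j\gets2^{-j}/(2\alpha)$, \ $\lambda_j\gets a_j(\kappa+r)$
\STATE $F\gets\textsc{Candidates}(\tau_j,\lambda_j,\eps/(4a_j^2))$, \ $B\gets C_{j-1}$
\STATE Repeat $r$ times: $B\gets\textsc{Expand}(B,F,\tau_j,\lambda_j)$
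\STATE $C_j\gets\textsc{Reduce}(B,\tau_j,\lambda_j)$
\ENDFOR
\STATE Return $C_J$
\end{algorithmic}
\end{algorithm}

We first count resources. We always have $|B|\le(32r+1)k$, and $\sum_ja_j^{\,i}2^j=O(1/\eta)$ for every fixed $i$. Round $j$ reads $O(a_j\kappa2^j(1+L/\ln R))$ records. So the worst-case numbers of records read by all calls sum to some
\begin{equation}\label{eq:records}
s\le c_1\frac{\kappa}{\eta}\Big(1+\frac{L}{\ln R}\Big)\le\frac{2c_1\kappa L}{\eta},
\end{equation}
where $c_1$ is an absolute constant that does not depend on $c_0$. We now fix $c_0=\max\{4ec_1,4\alpha\}$. Since $\ln\Gamma\ge\ln c_0\ge1$, we have $\ln R=1+\ln\Gamma-\ln c_0\ge\ln\Gamma/\ln c_0$. Hence $s=O(\sigma\kappa/\eta)$.

In round $j$ the cap on $|F|$ is $O(a_j^3\kappa2^j\rho)$. We generate the decoys by drawing the geometric gaps between them, and stop if the cap is exceeded. This takes time nearly linear in the cap. Each record that is read is compared with $O(k)$ centers. Each call of \textsc{Expand} also compares its $t=O(a_j\kappa\sigma)$ entries with $F$. Its selection steps take time $O((k+t)|F|)$, because an entry changes the counts $g$ only when it first becomes covered. Each call of $\cA$ needs $O(k^2)$ distances and time $\tO(k^2)$. Summing over $j$ gives the query and time bounds of Theorem~\ref{thm:main}.

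\subsection{Privacy of $\cA'$}

\begin{theorem}\label{thm:privacy}
If $\Gamma\ge c_0$, then $\cA'$ is $\eps$-DP.
\end{theorem}

For $K\ge1$, call a mechanism on samples \emph{$K$-bounded} if replacing a blank entry by a point multiplies the probability of each output by at most $K$. We will apply the next lemma with very large $K$.

\begin{lemma}\label{lem:amp}
Running a $K$-bounded mechanism on a sample of size $t$ from an $h$-probe is $(Kth/N)$-DP.
\end{lemma}

\begin{proof}
Let $\nu,\nu'$ be the laws of one entry under two neighboring datasets. The entry reads the differing record with probability at most $h/(2N)$, so this bounds their total variation distance. Fix an output and all entries but one. Let $\psi(x)$ be the probability of that output when the remaining entry is $x$. Then $0\le\psi\le K\psi(\bot)$ and $\E_{\nu'}\psi\ge\psi(\bot)/2$. Therefore
\[
\E_\nu\psi\le\E_{\nu'}\psi+\frac{h}{2N}K\psi(\bot)\le\Big(1+\frac{Kh}{N}\Big)\E_{\nu'}\psi.
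\]
Switching the $t$ entries from $\nu$ to $\nu'$ one at a time gives the factor $(1+Kh/N)^t\le e^{Kth/N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
We analyze each call with its arguments fixed.

If $\xi=1$, the output of \textsc{Candidates} does not depend on the data. Otherwise, replacing a blank by $x$ has the same effect on $F$ as conditioning on the event that $x$ is a decoy. So the subroutine is $(1/\xi)$-bounded, and Lemma~\ref{lem:amp} shows that it is $\eps'$-DP.

In \textsc{Expand}, the probability of a sequence of choices is $R^{\,\text{number of covered entries}}$ divided by the product of the normalizers $\sum_{v\in F}R^{g(v)}$. Replacing a blank by a point multiplies the numerator by at most $R$ and decreases no normalizer. So \textsc{Expand} is $R$-bounded.

In \textsc{Reduce}, such a replacement increases one count by $1$. Since $\Pr[Z_b=j-1]\le2\Pr[Z_b=j]$ for every integer $j$, the subroutine is $2$-bounded, and hence $R$-bounded.

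By adaptive composition, Lemma~\ref{lem:amp} and~\eqref{eq:records}, the total privacy parameter is at most
\[
\sum_j\frac{\eps}{4a_j^2}+\frac{Rs}{N}\le\frac\eps2+\frac{e\Gamma}{c_0}\cdot\frac{2c_1\kappa L}{\eta N}=\frac\eps2+\frac{2ec_1}{c_0}\eps\le\eps.\qedhere
\]
\end{proof}

\subsection{Accuracy for $k$-median and $k$-means in Metric Space}

Fix an optimal solution $O=\{o_1,\dots,o_k\}$, and let $o_{i(x)}$ be its center nearest to $x$. Let $\OPT_F$ be the least cost of $k$ centers from $F$. The analysis has three steps.
\begin{enumerate}
\item The candidates contain a good solution (Lemma~\ref{lem:cand}).
\item Each expansion lowers the cost by a constant factor, until it is comparable to $\OPT_F+\tau$ (Lemma~\ref{lem:expand}).
\item Returning to $k$ centers loses only a constant factor (Lemma~\ref{lem:reduce}).
\end{enumerate}

\begin{lemma}\label{lem:cand}
Suppose $\tau N\ge k$. With probability at least $1-2e^{-\lambda}$, the output of \textsc{Candidates} contains points $f_1,\dots,f_k$ with
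\[
\frac1N\sum_{x\in D}d(x,f_{i(x)})^z\le2^z\OPT+4\tau.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:chernoff}, there are more than $2n\xi+q$ decoys with probability at most $e^{-q}\le e^{-\lambda}$. Otherwise $F$ is returned.

Order the records of cluster $i$ by increasing distance from $o_i$. Let $f_i$ be the first one that is sampled, and let $Y_i$ count the records before it. If none is sampled, let $f_i$ be any point of $F$ and let $Y_i$ be the size of the cluster. Apart from these $Y_i$ records, every record $x$ of the cluster has $d(x,f_i)\le d(x,o_i)+d(o_i,f_i)\le2d(x,o_i)$. It therefore suffices to show that $\sum_iY_i\le4\tau N$.

Let $u=\lceil\tau N/k\rceil\le2\tau N/k$. If $\sum_iY_i>4\tau N\ge2ku$, then $\sum_i\lfloor Y_i/u\rfloor\ge k$. So there are integers $j_i\ge0$ with sum $k$ such that, for every $i$, the first $j_iu$ records of cluster $i$ are all missed. There are at most $4^k$ such vectors, and each specifies $ku\ge\tau N$ records. The probability is thus at most $4^k(1-\tau/2)^q\le4^ke^{-4\lambda}\le e^{-\lambda}$.
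\end{proof}

The sample in \textsc{Expand} can be too small to estimate the coverage of every candidate. The next proof needs concentration only for unions of the clusters of one fixed solution, and then applies the triangle inequality.

\begin{lemma}\label{lem:expand}
Suppose $|F|\ge k$. With probability at least $1-3e^{-\lambda}$, the output $B'$ of \textsc{Expand} satisfies
\[
\cost(B')\le\max\Big\{\frac{63}{64}\cost(B),\ 128\,\OPT_F,\ \tau\Big\}.
\]
\end{lemma}

\begin{proof}
Since $B'\supseteq B$, we may assume $\cost(B)>\max\{128\,\OPT_F,\tau\}$. Let $\nu$ be the law of a record $x$ chosen with probability proportional to $d(x,B)^z$. The probe returns a point with probability $1-(1-\cost(B))^{\lceil1/\tau\rceil}\ge1-1/e$. Given that it does, the point has law $\nu$.

Let $O'\subseteq F$ be a set of exactly $k$ points attaining $\OPT_F$. Call $x$ \emph{good} if its nearest center in $O'$ covers it. Every other point has $d(x,B)^z\le64\,d(x,O')^z$, so the good points have $\nu$-measure at least $\frac12$. For $I\subseteq O'$, let $G_I$ be the set of good points whose nearest center in $O'$ belongs to $I$. We claim that each of the following fails with probability at most $e^{-\lambda}$.
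\begin{enumerate}
\item[(i)] At least $t/8$ entries are good.
\item[(ii)] Every $G_I$ that contains at least $t/16$ entries has $\nu(G_I)\ge1/32$.
\item[(iii)] At most $t/16$ good entries remain uncovered at the end.
\end{enumerate}
An entry is good with probability at least $(1-1/e)/4>5/32$. By Hoeffding's inequality, (i) fails with probability at most $e^{-t/512}\le e^{-2\lambda}$. An entry lies in $G_I$ with probability at most $\nu(G_I)$. So (ii) fails with probability at most $2^ke^{-t/512}\le e^{-\lambda}$.

For (iii), fix the sample and a sequence of $32k$ choices that violates (iii). At every step of this sequence, $\sum_{o\in O'}g(o)\ge t/16$. By convexity, every normalizer is at least $kR^{t/(16k)}$. The probability of the sequence is therefore at most
\[
R^t\big(kR^{t/(16k)}\big)^{-32k}=k^{-32k}R^{-t}.
\]
There are at most $n^{32k}$ sequences, so (iii) fails with probability at most $e^{32kL}R^{-t}\le e^{-\lambda}$.

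Assume (i)--(iii), and let $I$ consist of the nearest centers in $O'$ of the covered good entries. There are at least $t/16$ such entries, so $\nu(G_I)\ge1/32$. Take $y\in G_I$, with nearest center $o\in I$. Some good entry $x$ with the same nearest center is covered by a chosen point $v$. Since $o$ covers both $x$ and $y$,
\[
\tfrac78d(x,B)\le d(o,B)\le\tfrac98d(y,B).
\]
It follows that
\[
d(y,v)\le d(y,o)+d(o,x)+d(x,v)\le\Big(\frac18+\frac28\cdot\frac97\Big)d(y,B)\le\frac12d(y,B).
\]
So records that account for at least $1/32$ of $\cost(B)$ each lose at least half of their cost.
\end{proof}

\begin{lemma}\label{lem:reduce}
With probability at least $1-3e^{-\lambda}$, the output $C$ of \textsc{Reduce} satisfies $\cost(C)\le\alpha_0(\cost(B)+\OPT+\tau)$.
\end{lemma}

\begin{proof}
Let $y=|B|+\lambda$, so that $2y/t\le\tau/4$. For nonempty $X\subseteq B$, define
\[
f(X)=\frac1N\sum_{x\in D}d(b(x),X)^z,\qquad \hat f(X)=\frac2t\sum_{b\in B}\omega_b\,d_\tau(b,X)^z.
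\]
The sum of $d(b(x),X)^z$ over the entries has mean $tf(X)/2$. By~\eqref{eq:chernoff} with $\beta=1$, it lies between $tf(X)/4-y$ and $tf(X)+y$ for all $X$, except with probability $2\cdot2^{|B|}e^{-y}\le2e^{-\lambda}$. Since $\E(3/2)^{Z_b}=2$, we also have $\sum_bZ_b\le3y$, except with probability $2^{|B|}(3/2)^{-3y}\le e^{-\lambda}$. Using $d^z\le d_\tau^z\le\min\{1,d^z+\tau\}$, we obtain
\[
f(X)/2-\tau/4\le\hat f(X)\le2f(X)+3\tau\qquad\text{for all }X.
\]
Let $X^*=\{b(o_1),\dots,b(o_k)\}$. Fact~\ref{fact:mp} gives $\hat f(C)\le w\hat f(X^*)$, and hence $f(C)\le4wf(X^*)+7w\tau$. For every $x$,
\[
d(b(x),X^*)\le2d(b(x),O)\le2\big(d(x,B)+d(x,O)\big).
\]
Thus $f(X^*)\le8(\cost(B)+\OPT)$. Finally, $\cost(C)\le2\cost(B)+2f(C)\le66w(\cost(B)+\OPT+\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only accuracy remains. We have $\tau_jN\ge\eta N/(4\alpha)\ge k$, so Lemma~\ref{lem:cand} applies in every round. The probability that some call fails is at most
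\[
\sum_j(3r+5)e^{-\lambda_j}\le\theta(3r+5)\sum_{a\ge1}e^{-ra}\le\theta.
\]
Suppose that none fails. In round $j$, Lemma~\ref{lem:cand} gives $\OPT_F\le4(\OPT+\tau_j)$. After the $r$ expansions, Lemma~\ref{lem:expand} gives $\cost(B)\le\max\{\cost(C_{j-1})/(4\alpha_0),\,512(\OPT+\tau_j)\}$. By Lemma~\ref{lem:reduce},
\[
\cost(C_j)\le\tfrac14\cost(C_{j-1})+513\alpha_0(\OPT+\tau_j).
\]
Since $\cost(C_0)\le1$ and $\alpha=700\alpha_0$, induction yields $\cost(C_j)\le\alpha\OPT+2^{-j}$. Take $j=J$.
\end{proof}

\subsection{Smaller Approximation Ratios}

The candidate set can also be searched more thoroughly. For an integer $p\ge1$, put $\mu=1+1/p$ and
\[
\alpha_{1,p}=4+2/p,\qquad \alpha_{2,p}=\Big(2\mu+2\sqrt{\mu^2+\mu+1}\Big)^2.
\]
As $p$ grows, these tend to $4$ and $16+8\sqrt3<29.9$.

\begin{theorem}\label{thm:ratio}
Fix $\beta\in(0,1)$ and $p\ge1$, and let $\ell=\ln(\rho\kappa/(\eta\theta))$. There is a constant $c=c(\beta,p)$ such that, in each case below, if $\eps N\ge6t$, an $\eps$-DP algorithm returns at most $k$ centers of cost at most $(\alpha^*+\beta)\OPT+\eta$ with probability at least $1-\theta$. It reads $O(t)$ records and makes $O(t\rho\kappa/\eta)$ distance queries.
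\begin{enumerate}
\item[(a)] $\alpha^*=2^z$ and $t=\lceil ck\ell/\eta\rceil$, with running time $t\cdot(O(\rho\kappa/\eta))^k$ up to logarithmic factors.
\item[(b)] $\alpha^*=\alpha_{z,p}$ and $t=\lceil ck^2\ell^2/\eta\rceil$, with running time $\rho^p\,\mathrm{poly}(\kappa,1/\eta,\ell)$.
\end{enumerate}
\end{theorem}

Part (b) uses the private local search of~\cite{GLMRT} and the swaps of~\cite{Arya,GT}. We define the swaps using the true optimum $O$, but insert candidates in its place. The loss of $2^z$ then affects only one term of the analysis.

\begin{proof}
Let $\tau=\eta/c'$ and $\beta'=\beta/c'$, where $c'$ is a large constant and $c$ is large in terms of $c',\beta,p$. Compute $F=\textsc{Candidates}(\tau,\kappa+2,\eps/2)$. Then $|F|=O(\rho\kappa/\eta)$ and $\ln|F|=O(\ell)$. With probability at least $1-\theta/4$, the points $f_i$ of Lemma~\ref{lem:cand} exist.

Draw a fresh uniform sample $S$ of size $t$, and query all distances between $S$ and $F$. We treat solutions as tuples in $F^k$. Let $\hcost(C)=\frac2t\sum_{x\in S}d(x,C)^z$ and $U=(1+\beta')\OPT+5\tau$. By~\eqref{eq:chernoff} and a union bound, with probability at least $1-\theta/4$,
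\begin{gather}
\cost(C)\le(1+\beta')\hcost(C)+\tau\quad\text{for all }C\in F^k,\label{eq:gen}\\
\hcost(O)\le U,\qquad \frac2t\sum_{x\in S}d(x,f_{i(x)})^z\le2^zU.\label{eq:U}
\end{gather}
In each case we give an $e$-bounded mechanism that, given~\eqref{eq:U}, finds $C$ with $\hcost(C)\le\alpha^*U+3\tau$ with probability at least $1-\theta/4$. Accuracy then follows from~\eqref{eq:gen}. Privacy follows from Lemma~\ref{lem:amp}, since $et/N\le\eps/2$. Recall that an option drawn from $m$ options with probability proportional to $e^{-\text{score}}$ has score within $\ln(m/\theta')$ of the minimum, except with probability $\theta'$.

\medskip\noindent\emph{Part (a).}
Choose $C\in F^k$ with probability proportional to $\exp(-\frac t2\hcost(C))$. Replacing a blank by a point multiplies every weight by a number in $[1/e,1]$, so this is $e$-bounded. With probability at least $1-\theta/4$, we get $\hcost(C)\le2^zU+\frac2t\ln(4|F|^k/\theta)\le2^zU+\tau$.

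\medskip\noindent\emph{Part (b).}
Let $\Delta(C)=\hcost(C)-\alpha_{z,p}U$. We claim that for each $C\in F^k$, some $C'\in F^k$ that differs from $C$ in at most $p$ positions satisfies
\begin{equation}\label{eq:swap}
\Delta(C')\le\Big(1-\frac1{2k}\Big)\Delta(C).
\end{equation}
If $\Delta(C)\le0$, take $C'=C$. Otherwise, let $\pi(i)$ be the position of the center of $C$ nearest to $o_i$. A \emph{swap} $(X,Y)$, with $|X|=|Y|$, replaces the centers at positions $X$ by $(f_i)_{i\in Y}$. To each position $j$ with $g=|\pi^{-1}(j)|\ge1$, allocate $g-1$ positions with empty preimage. There are exactly enough of these to make the allocations disjoint.
\begin{itemize}
\item If $g\le p$, swap $j$ and its allocated positions with $\pi^{-1}(j)$. Give this swap weight $1$.
\item If $g>p$, take every swap of one allocated position with one element of $\pi^{-1}(j)$. Give each weight $1/(g-1)$.
\end{itemize}
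Every index lies in $Y$ with total weight $1$, and every position lies in $X$ with total weight at most $\mu$. The total weight is at most $k$, and every swap satisfies $\pi^{-1}(X)\subseteq Y$.

After a swap, an entry $x$ with $i(x)\in Y$ can use $f_{i(x)}$. If $i(x)\notin Y$ and the nearest center of $x$ is removed, then the center at position $\pi(i(x))$ survives. Its distance from $x$ is at most $2d(x,O)+d(x,C)$. All other entries keep their centers. By~\eqref{eq:U}, the weighted sum of the changes in $\hcost$ is at most
\[
2^zU-\hcost(C)+\frac{2\mu}{t}\sum_{x\in S}\Big[\big(2d(x,O)+d(x,C)\big)^z-d(x,C)^z\Big].
\]
For $z=1$, this is at most $(2+2\mu)U-\hcost(C)=-\Delta(C)$. For $z=2$, let $\phi=\sqrt{\alpha_{2,p}}$, so that $\phi^2=4+4\mu+4\mu\phi$ and $\phi\ge4\mu$. Using $4ab\le2\phi a^2+2b^2/\phi$, the sum is at most
\[
(4+4\mu+2\mu\phi)U-\Big(1-\frac{2\mu}{\phi}\Big)\hcost(C)=-\Big(1-\frac{2\mu}{\phi}\Big)\Delta(C)\le-\frac{\Delta(C)}2.
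\]
Averaging over the swaps proves~\eqref{eq:swap}.

Start from $(1,\dots,k)$, where $\Delta\le2$, and take $I=\lceil2k\ln(2/\tau)\rceil$ steps. Each step chooses among the at most $(k|F|)^p$ tuples $C'$ that differ from the current one in at most $p$ positions, with probability proportional to $\exp(-\frac{t}{2I}\hcost(C'))$. Each step is $e^{1/I}$-bounded, so the whole search is $e$-bounded. With probability at least $1-\theta/4$, every step is within $\frac{2I}{t}\ln(4I(k|F|)^p/\theta)\le\tau/k$ of the best choice. By~\eqref{eq:swap}, the final tuple has $\Delta\le2e^{-I/(2k)}+2\tau\le3\tau$.

In both parts, the time bound follows by enumerating the options.
\end{proof}

\section{Lower Bounds in the Sublinear Setting}

Fix $n,N,k$ and $\theta=1/3$, so that $\kappa=k+2$. Call an algorithm \emph{$(\alpha,\eta)$-accurate} if, for every metric on $[n]$ of diameter at most $1$ and every dataset, it returns at most $k$ centers of cost at most $\alpha\OPT+\eta$ with probability at least $2/3$. The algorithm may be adaptive and computationally unbounded. Privacy is required for each fixed metric, and queries are counted in the worst case.

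\begin{theorem}\label{thm:lower}
There is an absolute constant $c$ such that the following holds. Let $z\in\{1,2\}$, $k\ge2$, $\alpha\ge1$, $\eta\le1/c$, $n\ge ck/\eta$ and $\Gamma\ge c$, and consider an $(\alpha,\eta)$-accurate algorithm.
\begin{enumerate}
\item[(a)] If it is $(\eps,\delta)$-DP with $\delta\le k/(c\eta N)$, it makes $\Omega(\rho k^2/\eta)$ distance queries.
\item[(b)] If it is $\eps$-DP, it reads $\Omega(\sigma k/\eta)$ records.
\item[(c)] If $\alpha\le2^z(1-2\eta)$, it makes $\Omega(n)$ distance queries, whether or not it is private.
\end{enumerate}
The implied constants do not depend on $\alpha$.
\end{theorem}

Parts (a) and (c) hold even if all records are read for free, and part (b) holds even if the metric is known. The first half of the proof of (a) is in the spirit of the $\Omega(nk)$ bound of~\cite{MP04}. Part (b) refines the packing argument of~\cite{GLMRT}. Below, $Q$ is the number of distance queries, $C$ is the output, and $c$ is taken sufficiently large.

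\begin{proof}[Proof of (a)]
We use metrics in which some points carry labels. Distinct points with the same label are at distance $\eta/\alpha$, and all other distances between distinct points are $1$. Each label defines a class, and each unlabeled point is a class of its own. If the records lie in at most $k$ classes, then $\OPT\le\eta/\alpha$, so an accurate output has cost at most $2\eta$.

\medskip\noindent\emph{Step 1: $Q=\Omega(k^2/\eta)$, without using privacy.}
Let $K=\lfloor k/2\rfloor$ and $W=\lfloor K/(8\eta)\rfloor\le\min\{n,N\}$. Spread the records evenly over $[W]$, so that each of these points occurs at least $N/(2W)$ times. Choose $K$ random points of $[W]$ as \emph{outliers}. Give the other points of $[W]$ independent uniform labels in $[K]$, and leave all remaining points unlabeled. An outlier outside $C$ contributes at least $4\eta/K$ to the cost, so an accurate output contains at least half of the outliers. A uniformly random outlier $u$ is therefore in $C$ with probability at least $1/3$.

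Form a second instance by giving $u$ a uniform label, and run the algorithm on it with the same coins. Consider the first $\lfloor K/2\rfloor$ queries that involve $u$ in the first run (or all of them, if there are fewer). With conditional probability at least $\frac12$, none of their other endpoints has the new label of $u$. In that case the second run either equals the first, or makes more than $K/2$ queries involving $u$.

So, with probability at least $1/6$, the second run outputs $u$ or involves it in more than $K/2$ queries. At most $k+4Q/K$ points have this property. Given the second instance and the coins, $u$ is uniform among the $W-K+1$ labeled points. Hence $k+4Q/K\ge(W-K+1)/6$, which gives $Q=\Omega(k^2/\eta)$.

\medskip\noindent\emph{Step 2: $Q=\Omega(k^2n/(\eta\eps N))$ when $n\ge\eps N$.}
This completes the proof, because $\rho\le2$ otherwise. Now let $K=k-1$, $g=\lceil1/\eps\rceil$ and $W=\lceil8\eta N/g\rceil$. Then
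\[
K\le W\le9\eta\eps N\le n/2,\qquad gW\le18\eta N\le N.
\]
Choose distinct points $u_1,\dots,u_W$ uniformly from $[n-1]$, and give them independent uniform labels in $[K]$. Leave the other points unlabeled, and call the metric $d$. The dataset $D$ has $g$ copies of each $u_j$, and its remaining records equal the point $n$.

If the class of $u_j$ contains no center, its copies contribute $g/N\ge8\eta/W$ to the cost. So the classes met by an accurate output contain at least $W/2$ of the $u_j$. Let $n_1,\dots,n_K$ be the sizes of the labeled classes. Since $\E\sum_in_i^2\le W+W^2/K\le2W^2/K$, we have $\sum_in_i^2\le4W^2/K$ with probability at least $\frac12$. In that case, by the Cauchy--Schwarz inequality, an accurate output meets at least $K/16$ labeled classes. Thus $C$ contains at least $K/48$ of the $u_j$ in expectation, and some index $j$ has $\Pr[u_j\in C]\ge K/(48W)$.

Let $D'$ be $D$ with the copies of $u_j$ replaced by the point $n$. We have $g\eps\le2$ and $g\delta\le18k/(cW)$. Applying group privacy to each fixed instance and averaging gives
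\begin{equation}\label{eq:hidden}
\Pr[u_j\in C\text{ on }(d,D')]\ge\frac{K}{48e^2W}-g\delta\ge\frac{K}{400W}.
\end{equation}

On $D'$, the algorithm has to locate $u_j$ through the metric alone. Let $d'$ be the metric with the label of $u_j$ removed. Condition on the coins, the other points $u_i$ and their labels. This fixes the run on $(d',D')$, while $u_j$ and its label are uniform over $(n-W)K$ possibilities. A query has a different answer under $d$ only if one endpoint is $u_j$ and the other is some $u_i$, $i\ne j$, with the same label. For a fixed query, this happens for at most one of the possibilities. If no answer changes, the output is a fixed set of at most $k$ points. So the probability in~\eqref{eq:hidden} is at most $(Q/K+k)/(n-W)$, and
\[
\frac QK+k\ge\frac{Kn}{800W}\ge\frac{Kn}{7200\,\eta\eps N}.
\]
The right side is at least $2k$, because $n\ge\eps N$ and $\eta\le1/c$. The bound follows.
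\end{proof}

\begin{proof}[Proof of (b)]
Let all distances between distinct points be $1$. Let $K=k-1$, and draw $u_1,\dots,u_K$ independently and uniformly from $[n-1]$. Write $\Pr_\xi$ for the experiment in which each record independently has \emph{type} $i$ with probability $\xi/K$, for each $i\in[K]$, and otherwise has no type. A record of type $i$ equals $u_i$, and a record with no type equals $n$. Then $\OPT=0$. Let $E$ be the event that $u_i\in C$ for at least $K/2$ indices $i$.

Set $\xi=8\eta$, and call a type \emph{short} if it has fewer than $\xi N/(2K)$ records. By Chebyshev's inequality, each type is short with probability at most $4K/(\xi N)$. So, with probability at least $3/4$, at most $K/4$ types are short. If this holds and $E$ fails, the cost exceeds $\xi/8=\eta$. Hence $\Pr_\xi[E]\ge\frac34\cdot\frac23=\frac12$.

We may assume that the algorithm reads exactly $s$ distinct records. Their types are independent, even if their positions are chosen adaptively. Let $T$ count those that have a type, so that $\E T=\xi s$. If no record of type $i$ is read, then $u_i$ is still uniform given the run. Counting the indices with $u_i\in C$ gives $K/4\le\xi s+Kk/(n-1)$. Thus $s=\Omega(k/\eta)$.

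Next, Markov's inequality gives $\Pr_\xi[E\text{ and }T\le4\xi s]\ge\frac14$. Lower the rate to $\xi'=KL/(16\eps N)$, and note that $1\le\xi/\xi'\le512\Gamma\le\Gamma^2$. This multiplies the probability of each sequence of types read by at least $(\xi'/\xi)^T$. Therefore
\[
\Pr\nolimits_{\xi'}[E]\ge\tfrac14\Gamma^{-8\xi s}.
\]
For an upper bound, compare with the dataset in which every record is $n$. On it, $C$ is independent of the $u_i$, so $\Pr_0[E]\le2^K(k/(n-1))^{K/2}\le e^{2K-KL/2}$. Group privacy, averaged over the binomial number of records with a type, gives
\[
\Pr\nolimits_{\xi'}[E]\le\big(1+\xi'(e^\eps-1)\big)^N\Pr\nolimits_0[E]\le e^{KL/8}\,e^{2K-KL/2}.
\]
Since $L\ge\ln c$ is large, the two bounds give $8\xi s\ln\Gamma\ge KL/4$. So $s=\Omega(kL/(\eta\ln\Gamma))$. Together with $s=\Omega(k/\eta)$, this proves (b).
\end{proof}

\begin{proof}[Proof of (c)]
Spread the records evenly over $W=\min\{n,N\}\ge ck/\eta$ points. Choose $u\in V$ uniformly. Put $u$ at distance $\frac12$ from every other point, and let all remaining distances be $1$. Then $\OPT\le2^{-z}$, so an accurate output costs at most $1-\eta$. An output that avoids $u$ costs at least $1-2(k+1)/W>1-\eta$. Hence $\Pr[u\in C]\ge2/3$.

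Fix the coins, and consider the run in which all distances are $1$. Its queries and output involve at most $2Q+k$ points. If $u$ is not one of them, the actual run is identical and does not output $u$. Thus $2Q+k\ge2n/3$.
\end{proof}

\end{document}
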